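# More Data Can Expand or Shrink the Generalization Gap of Adversarially Robust Regression in Any Prescribed Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training usually costs accuracy on unperturbed data, and more training data can increase this cost. For two classification models, Chen, Min, Zhang and Karbasi (2020) proved that a threshold on the attack strength decides whether the gap between robust and standard models eventually shrinks or keeps expanding. Their experiments suggested that this law extends to linear regression. We show that only one part of it does: sufficiently strong adversaries make the gap expand. Up to boundary points, the strengths at which the gap eventually shrinks can form any bounded open set, even in one dimension and with nearly Gaussian noise. With exactly Gaussian noise and two features, shrinking and expansion can be prescribed on any two disjoint compact sets. The constructions rest on an asymptotic formula for the effect of one additional sample. The formula also shows that the expansion reported for weak attacks on Gaussian inputs is temporary.

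## 1 Introduction

Small, deliberately chosen perturbations can change the predictions of an accurate model (Szegedy et al., 2014). A common defense is to minimize the worst-case training loss (Madry et al., 2018), which tends to raise the loss on unperturbed test data (Tsipras et al., 2019). Chen et al. (2020) call this increase the *cross generalization gap* and study its dependence on the sample size $n$.

In their classification models, when the coordinates share one signal strength, there are two regimes. Below a critical attack strength the gap eventually shrinks, and above it the gap expands forever. For one-dimensional linear regression they prove results at $n=1$ and otherwise rely on simulation. With Poisson inputs they see a transition at the input mean. With Gaussian inputs they see expansion at every strength tested, which they attribute to the inputs lying arbitrarily close together.

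This paper determines how much of the two-regime law can be proved for regression.

### 1.1 Our Contributions

Call an attack strength $\varepsilon$ *expanding* if, from some sample size on, every additional sample strictly increases the gap. Define *shrinking* analogously.

Our main result is that boundedness is essentially the only restriction on the shrinking strengths. For every bounded open set $U$, we construct a well-specified one-dimensional problem in which all strengths in $U$ are shrinking and all strengths outside $\overline U$ are expanding (Theorem 3). One distribution can therefore have infinitely many phase transitions.

The noise in that example is nearly Gaussian. With exactly Gaussian noise, as in Chen et al., two features suffice to prescribe both regimes on arbitrary disjoint compact sets (Theorem 5). One feature suffices to prescribe any finite pattern of rises and falls in $n$ (Theorem 6).

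Our tool is a formula for the limit of $n^2$ times the change in the gap (Theorem 1). It also corrects the interpretation of both original experiments (Theorem 2). Gaussian inputs have exactly one transition, and the Poisson gap still shrinks at some strengths above the mean. Under Gaussian noise, the regime of a weak adversary is governed by kurtosis and signal-to-noise ratio.

## 2 Related Work

**Sample size and the gap.** The closest works are Chen et al. (2020) and Min et al. (2021). The latter proves that more data can increase the test loss of a robust classifier, and also treats regression by simulation. Raghunathan et al. (2020) study the trade-off for linear regression on augmented data. Loog et al. (2019) give non-monotone learning curves for empirical risk minimization, and Chen et al. (2021) prescribe the shape of a regression risk curve as the dimension varies.

**Robust linear regression.** Javanmard et al. (2020) compute the risks of $\ell_2$ adversarial training for Gaussian data whose dimension is proportional to $n$. Xing et al. (2021) describe the population robust model and analyze a plug-in estimator. Dohmatob and Scetbon (2023) study trade-offs for general norms. Ribeiro et al. (2023) characterize when the empirical robust model is zero, and our threshold $\varepsilon_*$ is the population version of their condition. We know of no earlier description of the possible shrinking and expanding strengths.

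**Higher-order asymptotics.** Expressing the law of an M-estimator through a sum of monotone scores goes back to Huber (1964). Ruckdeschel (2010), among others, uses Edgeworth expansions to expand the mean squared error of such estimators. Theorem 1 adapts this classical method to the discontinuous adversarial score.

## 3 Preliminaries

### 3.1 Notation

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $k=\sqrt{2/\pi}$. *Smooth* means infinitely differentiable. A sequence is *negligible* if it is $O(n^{-p})$ for every $p$.

### 3.2 Problem Setup

The data are i.i.d. copies of $(x,y)\in\mathbb R^d\times\mathbb R$ with $y=\langle w^*,x\rangle+\delta$. The noise $\delta$ is symmetric, independent of $x$, and has variance $\sigma^2>0$. The standard model $w_n^{\rm std}$ is the least squares estimator. For $\varepsilon>0$, the robust model $w_n^{\rm rob}$ minimizes the convex function

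$$
\sum_{i=1}^n\max_{\|\tilde x_i-x_i\|_\infty\le\varepsilon}(y_i-\langle w,\tilde x_i\rangle)^2=\sum_{i=1}^n\big(|y_i-\langle w,x_i\rangle|+\varepsilon\|w\|_1\big)^2. \tag{1}
$$

Ties are broken by smallest Euclidean norm. With $\Sigma=\mathbb E[xx^\top]$ and $\|u\|_\Sigma^2=u^\top\Sigma u$, the excess test losses and the gap are

$$
L_n^{\rm rob}=\mathbb E\|w_n^{\rm rob}-w^*\|_\Sigma^2,\qquad L_n^{\rm std}=\mathbb E\|w_n^{\rm std}-w^*\|_\Sigma^2,\qquad g_n=L_n^{\rm rob}-L_n^{\rm std}.
$$

Replacing $(x,w^*,\varepsilon)$ by $(\lambda x,w^*/\lambda,\lambda\varepsilon)$ leaves $g_n$ unchanged. Rescaling $y$ multiplies $g_n$ by a positive constant. When $d=1$, only the law of $|x|$ matters, since $(x,y)$ and $(-x,-y)$ have the same losses.

A problem with $d=1$ and $w^*>0$ is **regular** if:

- $x$ and $\delta$ have all moments, and $\mathbb E|x|^{-\alpha}<\infty$ for some $\alpha>0$;
- $\delta$ has a positive, continuous, even density $f$;
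- either $\delta$ is Gaussian, or $|x|$ is constant and $f$ is smooth on $(0,\infty)$.

Both regression experiments of Chen et al. are regular.

## 4 The Direction of the Gap

The results and experiments of Chen et al. suggest three properties of regression.

(a) Every sufficiently large strength is expanding.

(b) The shrinking strengths, if any, form an interval starting at zero.

(c) Small strengths are expanding for continuous inputs and shrinking for inputs with separated values.

We prove (a) for regular problems and disprove (b) and (c).

### 4.1 A General Criterion

Consider a regular problem, put $m_2=\mathbb Ex^2$, and write a model as $w^*-v$ with $0\le v\le w^*$. Define

$$
r=\delta+vx,\qquad \tau=\varepsilon(w^*-v),\qquad \psi_v=(|r|+\tau)(x\operatorname{sign}r-\varepsilon).
$$

Thus $\psi_v$ is the derivative of $\frac12(|r|+\tau)^2$ in $v$. Set

$$
M=\mathbb E\psi_v,\qquad H=M',\qquad V=\mathbb E\psi_v^2 .
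$$

Primes on $M,H,V$ denote derivatives in $v$ with $\varepsilon$ fixed.

Let $a(u)=\mathbb E|\delta+u|$ and $b(u)=\mathbb E[(\delta+u)|\delta+u|]=2\int_0^u a$. Then $a'(u)=\mathbb E\operatorname{sign}(\delta+u)$ and $a''=2f$. Conditioning on $x$ gives the following, with $a$, $b$ and their derivatives evaluated at $vx$:

$$
\begin{aligned}
M&=vm_2-\varepsilon\,\mathbb Ea+\tau\big(\mathbb E[xa']-\varepsilon\big),\\
H&=m_2-2\varepsilon\,\mathbb E[xa']+\varepsilon^2+\tau\,\mathbb E[x^2a''],\\
H'&=-3\varepsilon\,\mathbb E[x^2a'']+\tau\,\mathbb E[x^3a'''],\\
V&=\mathbb E\big[(x^2+\varepsilon^2)(\sigma^2+v^2x^2+2\tau a+\tau^2)-2\varepsilon x(b+2\tau vx+\tau^2a')\big].
\end{aligned}\tag{2}
$$

We have $H\ge\mathbb E(x\operatorname{sign}r-\varepsilon)^2>0$, $M(0)<0$, and $M(w^*)=w^*m_2-\varepsilon\mathbb E|y|$. Hence $M$ has a zero $v_\varepsilon\in(0,w^*)$, necessarily unique, exactly when

$$
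\varepsilon<\varepsilon_*:=\frac{w^*m_2}{\mathbb E|y|}.
$$

In this range, define

$$
\Gamma(\varepsilon)=\frac1H\Big(\frac{vV}{H}\Big)'\,\Big|_{v=v_\varepsilon},\qquad c(\varepsilon)=m_2\Gamma(\varepsilon)-\sigma^2. \tag{3}
$$

**Theorem 1** (Effect of one sample, **proof in Appendix A**). *In every regular problem:*

*(a) If $\varepsilon<\varepsilon_*$, then $g_n\to m_2v_\varepsilon^2$ and*
$$
n^2(L_n^{\rm rob}-L_{n+1}^{\rm rob})\to m_2\Gamma(\varepsilon),\qquad n^2(g_n-g_{n+1})\to c(\varepsilon).
$$
*So $\varepsilon$ is shrinking if $c(\varepsilon)>0$ and expanding if $c(\varepsilon)<0$.*

*(b) Every $\varepsilon\ge\varepsilon_*$ is expanding.*

Part (b) is the strong adversary regime. The robust model collapses to zero while the standard model continues to improve.

### 4.2 Gaussian Noise

Let $\mathrm{SNR}=(w^*)^2m_2/\sigma^2$ and $\kappa=\mathbb Ex^4/m_2^2$.

**Theorem 2** (Gaussian noise, **proof in Appendix B**). *Consider a regular problem with Gaussian noise.*

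*(a) As $\varepsilon\to0$,*
$$
c(\varepsilon)=\frac{\sigma^2\varepsilon^2}{\pi m_2}\Big[(\pi-2)\,\mathrm{SNR}+6(\kappa-1)-\pi\Big]+O(\varepsilon^3).
$$
*All sufficiently small strengths are shrinking if the bracket is positive, and expanding if it is negative.*

*(b) If $x\sim\mathcal N(0,1)$, then $\varepsilon$ is shrinking when*
$$
\varepsilon<\varepsilon_*=\sqrt{\frac\pi2\cdot\frac{\mathrm{SNR}}{1+\mathrm{SNR}}},
$$
*and expanding otherwise.*

*(c) If $x\sim\mathrm{Poisson}(5)+1$ and $w^*=\sigma=1$, then $6.82<\varepsilon_*<6.84$, and all $\varepsilon<\varepsilon_*$ sufficiently close to $\varepsilon_*$ are shrinking.*

The Gaussian experiment of Chen et al. has $w^*=\sigma=1$, so $\varepsilon_*=\sqrt\pi/2\approx0.886$. Below this value, the expansion they observe for $n\le20$ must eventually reverse. If the inputs are instead $\pm1$, the bracket in (a) equals $-2$, and all small strengths are expanding. Both halves of property (c) therefore fail. Theorem 2(c) shows that the Poisson mean $6$ does not separate the two regimes.

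## 5 Prescribing the Regimes

### 5.1 Arbitrary Open Sets

**Theorem 3** (Main theorem, **proof in Appendix C**). *Let $U\subset(0,\infty)$ be a bounded open set, and let $\eta>0$. There is a regular problem, with $x$ uniform on two points $\pm\lambda$, noise variance $1$, and*
$$
(1-\eta)\varphi\le f\le(1+\eta)\varphi,
$$
*in which every $\varepsilon\in U$ is shrinking and every $\varepsilon\in(0,\infty)\setminus\overline U$ is expanding.*

Boundedness cannot be dropped, by Theorem 1(b). The following special cases illustrate the theorem.

**Corollary 4.** *Each of the following occurs in some regular problem.*

*(a) Every positive strength is expanding.*

*(b) Strengths in $(0,1)$ are expanding, while strengths in $(1,2)$ are shrinking.*

*(c) The intervals $(\frac1{j+1},\frac1j)$, $j\ge1$, are alternately shrinking and expanding.*

In case (c), no weak adversary regime exists, since both behaviors occur in every neighborhood of zero.

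### 5.2 Compact Sets under Gaussian Noise

The next example lies entirely within the regression model of Chen et al.

**Theorem 5** (Two features, **proof in Appendix D**). *Let $A,B\subset(0,\infty)$ be disjoint compact sets. There is a problem with $d=2$, bounded inputs and Gaussian noise in which:*

*(a) every $\varepsilon\in A$ is shrinking;*

*(b) every $\varepsilon\in B$ is expanding, and moreover $L_{n+1}^{\rm rob}>L_n^{\rm rob}$ for all large $n$.*

On $B$, each additional sample eventually makes the robust model itself worse. The construction uses a predictive feature smaller than the attack, in the spirit of Tsipras et al. (2019). The robust model ignores this feature, so it acts as noise whose law we can choose.

### 5.3 Finite Sample Sizes

In the one-dimensional Gaussian classification model, a weak adversary produces one increasing stage followed by one decreasing stage. This too has no analogue in regression.

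**Theorem 6** (Arbitrary stages, **proof in Appendix E**). *Let $d=1$, $w^*=\varepsilon=1$, and $\eta\in(0,1)$. Each of the following can be achieved with Gaussian noise and an input law finitely supported in $[1-\eta,1+\eta]$, while $\varepsilon<\varepsilon_*$ and $\lim_n g_n<\eta$.*

*(a) Given $\gamma_1,\dots,\gamma_N\in[0,1]$, there are $n_1<\dots<n_N$ with $|g_{n_i}-\gamma_i|<\eta$ for all $i$.*

*(b) The differences $g_{n+1}-g_n$, $1\le n<N$, have any prescribed nonzero signs.*

The zero model has excess loss about $1$ here. So the gap can swing any finite number of times between almost nothing and almost the whole signal.

### 5.4 Discussion

Formula (3) splits as
$$
\Gamma=\frac{V}{H^2}+v\Big(\frac{V'}{H^2}-\frac{VH'}{H^3}\Big).
$$
The first term is the asymptotic variance of the robust model. The second appears because that model converges to $w^*-v_\varepsilon$, where the test loss has nonzero slope. A bias of order $1/n$ then matters as much as the variance.

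When $|x|=1$, the quantity $H'$ contains $f'(v_\varepsilon)$. Each attack strength thus responds to the slope of the noise density at its own point. Theorem 3 solves a differential equation to control all of these slopes at once.

Our results have three limits. We do not bound the sample size at which monotonicity begins, and it depends on $\varepsilon$. Theorem 3 does not classify the boundary points of $U$. We also leave open how many transitions are possible with one feature and exactly Gaussian noise.

## 6 Conclusion

In regular regression problems, sufficiently strong attacks make the cross generalization gap expand. Below that level, shrinking can occur on any open set of strengths after a choice of scale. A single transition does hold when both inputs and noise are Gaussian, but any general two-regime theorem for regression needs assumptions on the shape of the data distribution.

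## Appendix A: Proof of Theorem 1

We use the following uniform Edgeworth expansion, a consequence of Petrov (1975, Chapter VI, Theorem 1).

**Lemma 7.** *Consider a family of laws with mean $0$, variance $1$ and uniformly bounded seventh absolute moments. Suppose that, for each $t_0>0$, the moduli of their characteristic functions are uniformly bounded away from $1$ on $|t|\ge t_0$. Then, uniformly over the family and $z\in\mathbb R$, i.i.d. sums satisfy*
$$
\Pr\Big[n^{-1/2}\sum_{i=1}^nX_i<z\Big]=\Phi(z)+\varphi(z)\sum_{j=1}^4n^{-j/2}P_j(z)+O(n^{-5/2}).
$$
*Each $P_j$ is a polynomial whose coefficients are polynomials in the moments. It satisfies $P_j(-z)=(-1)^{j+1}P_j(z)$, and $P_1$ is a multiple of $z^2-1$.*

**Lemma 8.** *Suppose the problem is regular, or $x=(1,\xi)$ where $\xi$ is bounded and has a bounded density. Then $n^2(L_n^{\rm std}-L_{n+1}^{\rm std})\to d\sigma^2$.*

*Proof.* Let $\Sigma_n=\frac1n\sum_i x_ix_i^\top$. For i.i.d. real variables $X_i$ and $m\ge6/\alpha$, the AM–GM and Jensen inequalities give
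$$
\mathbb E\Big(\frac1m\sum_{i=1}^m X_i^2\Big)^{-3}\le\big(\mathbb E|X_1|^{-6/m}\big)^m\le\big(\mathbb E|X_1|^{-\alpha}\big)^{6/\alpha}.
$$
So $\mathbb E\|\Sigma_n^{-1}\|^3$ is bounded for large $n$ in the regular case. It is also bounded in the second case. There $\operatorname{tr}\Sigma_n$ is bounded, $\mathbb E|\xi_1-\xi_2|^{-1/2}<\infty$, and
$$
\det\Sigma_n\ge\frac1{2n}\sum_{i\le n/2}(\xi_{2i}-\xi_{2i-1})^2.
$$

We have $L_n^{\rm std}=\frac{\sigma^2}n\mathbb E\operatorname{tr}(\Sigma\Sigma_n^{-1})$. With a fresh input $x$, the Sherman–Morrison formula yields
$$
n^2(L_n^{\rm std}-L_{n+1}^{\rm std})=\sigma^2\,\mathbb E\,\frac{x^\top\Sigma_n^{-1}\Sigma\Sigma_n^{-1}x}{1+x^\top\Sigma_n^{-1}x/n}.
$$
The integrand is bounded in $L^{3/2}$ and converges almost surely to $x^\top\Sigma^{-1}x$, whose mean is $d$. ∎

*Proof of Theorem 1.* Assume $x>0$. Put $\hat v_n=w^*-w_n^{\rm rob}$, so that $L_n^{\rm rob}=m_2\mathbb E\hat v_n^2$. For fixed $v\in(0,w^*]$, the left derivative of (1) in $v$ is almost surely $2\sum_i\psi_{v,i}$, where $\psi_{v,i}$ is the value of $\psi_v$ on sample $i$. Convexity and the tie-breaking rule give
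$$
\Pr[\hat v_n<v]=\Pr\Big[\sum_i\psi_{v,i}>0\Big]. \tag{4}
$$

**Step 1: localization.** Comparing with $w=0$ in (1) gives $\varepsilon^2(w_n^{\rm rob})^2\le\frac1n\sum_i y_i^2$. Hence $\mathbb E\hat v_n^4$ is bounded, and events of negligible probability contribute negligibly to $\mathbb E\hat v_n^2$.

An i.i.d. sum with all moments and nonzero mean has the sign of its mean, except with negligible probability. The event $w_n^{\rm rob}<0$ requires $\sum_i(x_iy_i+\varepsilon|y_i|)<0$, so it has negligible probability.

If $\varepsilon>\varepsilon_*$, then $M(w^*)<0$, and by (4) the event $w_n^{\rm rob}>0$ also has negligible probability. Thus $L_n^{\rm rob}-m_2(w^*)^2$ is negligible. Lemma 8 gives $n^2(g_{n+1}-g_n)\to\sigma^2$, so $\varepsilon$ is expanding.

Now let $\varepsilon\le\varepsilon_*$, with $v_{\varepsilon_*}=w^*$. Put $\zeta=M/\sqrt{V-M^2}$. At $v_\varepsilon$ we have $\zeta=0$ and $\zeta'=H/\sqrt V>0$. Choose an interval $I=[v_-,v_+]\subset(0,w^*]$ on which $\zeta'>0$, with $v_-<v_\varepsilon$. Take $v_+>v_\varepsilon$ if $\varepsilon<\varepsilon_*$, and $v_+=w^*$ otherwise. By the preceding observations, $\hat v_n\in I$ except with negligible probability. Therefore
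$$
\mathbb E\hat v_n^2=v_+^2-\int_I2v\Pr[\hat v_n<v]\,dv+\text{negligible}. \tag{5}
$$

**Step 2: the hypotheses of Lemma 7.** All moments of $\psi_v$ are smooth on $I$, and its absolute moments are bounded there. For Gaussian noise, differentiate under the integral in
$$
\mathbb E\psi_v^j=\mathbb E\int(|r|+\tau)^j(x\operatorname{sign}r-\varepsilon)^jf(r-vx)\,dr.
$$
For constant $x$, each moment is a polynomial in $v$ and the smooth functions $\int_{-vx}^\infty u^if(u)\,du$.

Choose $x_0$ with $\Pr[x\le x_0]>0$. Given any $x\le x_0$, the density of $r$ on $[-1,0]$ has a positive lower bound that is uniform in $x$ and $v\in I$. On this interval $\psi_v=(x+\varepsilon)(r-\tau)$. So a fixed positive fraction of the law of $\psi_v$ is a mixture of uniform laws on intervals of length at least $\varepsilon$. This bounds the variance below and gives the condition on characteristic functions.

Lemma 7, applied to the standardized variables $-\psi_v$, now expands (4) uniformly on $I$, with $z=\sqrt n\,\zeta(v)$. Write its polynomials as $P_j(z,v)$.

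**Step 3: integration.** Let $T=\zeta^{-1}$. The constant and the $\Phi$ term in (5) together equal $\mathbb E\,T(Z_n)^2$, where $Z_n$ is an $\mathcal N(0,1/n)$ variable clipped to $\zeta(I)$. The $j$-th correction equals
$$
-n^{-(j+1)/2}\int_{\sqrt n\,\zeta(I)}(T^2)'(z/\sqrt n)\,P_j\big(z,T(z/\sqrt n)\big)\varphi(z)\,dz. \tag{6}
$$
Apply Taylor's theorem in the argument $z/\sqrt n$.

Suppose $\varepsilon<\varepsilon_*$. The resulting polynomial integrals extend to $\mathbb R$ at negligible cost. The term of order $i$ in (6) carries the factor $n^{-(i+j+1)/2}$, and vanishes by parity unless $i+j+1$ is even. The term $(i,j)=(0,1)$ also vanishes, because $\int(z^2-1)\varphi=0$. Expanding $\mathbb E\,T(Z_n)^2$ in the same way gives, for a constant $C_2$,
$$
\mathbb E\hat v_n^2=v_\varepsilon^2+\frac{(T^2)''(0)}{2n}+\frac{C_2}{n^2}+O(n^{-5/2}). \tag{7}
$$
At $v_\varepsilon$ we have $\zeta''=H'/\sqrt V-HV'/V^{3/2}$. Hence
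$$
T'(0)=\frac{\sqrt V}{H},\qquad T''(0)=\frac{V'}{H^2}-\frac{VH'}{H^3},\qquad \frac12(T^2)''(0)=\Gamma(\varepsilon).
$$
Subtracting (7) at consecutive sample sizes and using Lemma 8 proves (a).

Suppose $\varepsilon=\varepsilon_*$. The integrals now extend to $(-\infty,0]$, and we obtain
$$
\mathbb E\hat v_n^2=(w^*)^2-\frac{2w^*T'(0)}{\sqrt{2\pi n}}+\frac{C_1}{n}+\frac{C_2}{n^{3/2}}+O(n^{-2}).
$$
Since $T'(0)>0$, the robust loss eventually increases. The standard loss eventually decreases, which completes (b). ∎

## Appendix B: Proof of Theorem 2

**Part (a).** Rescale so that $\sigma=m_2=1$. Then $a(0)=a''(0)=k$. Regard $H$ and $V$ in (2) as smooth functions of three variables $(v,\varepsilon,\tau)$, on which the prime acts as $\partial_v-\varepsilon\partial_\tau$. Modulo terms of order three in these variables,
$$
\begin{aligned}
H&=1+k\tau+\varepsilon^2-2k\varepsilon v,\\
V&=1+2k\tau+\tau^2+\varepsilon^2+\kappa v^2-4k\varepsilon v,\\
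V/H&=1+k\tau+(1-k^2)\tau^2+\kappa v^2-2k\varepsilon v,\\
(vV/H)'&=1+k\tau+(1-k^2)\tau^2+3\kappa v^2-5k\varepsilon v,\\
H^{-1}(vV/H)'-1&=(1-k^2)\tau^2+3\kappa v^2-3k\varepsilon v-\varepsilon^2.
\end{aligned}
$$
The implicit function theorem applied to $M=0$ gives $v_\varepsilon=k\varepsilon+O(\varepsilon^2)$, so $\tau=w^*\varepsilon+O(\varepsilon^2)$. Substitution proves (a).

For the other parts, note that Gaussian noise has $ua'''(u)\le0$, so $H'<0$ by (2). Thus $c>0$ whenever
$$
m_2(V+vV')>\sigma^2H^2. \tag{8}
$$

**Part (b).** Take $\sigma=1$. The value of $\varepsilon_*$ follows from $\mathbb E|y|=k\sqrt{1+(w^*)^2}$. It remains to prove (8) for $\varepsilon<\varepsilon_*$.

Put $s=\sqrt{1+v^2}$ and $\rho=v/s$. The pair $(|r|,x\operatorname{sign}r)$ has the law of $(sG,\rho G+Z/s)$, where $G$ is half-normal and $Z$ is an independent standard normal. Hence
$$
M=\mathbb E[(sG+\tau)(\rho G-\varepsilon)],\qquad V=\mathbb E[(sG+\tau)^2(\rho G-\varepsilon)^2]+\mathbb E(G+\tau/s)^2. \tag{9}
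$$
The mean of $G$ is $k$, and its central moments of orders two to four are
$$
\nu=1-k^2\approx0.3634,\qquad \mu_3=2k^3-k\approx0.2180,\qquad \mu_4=3-2k^2-3k^4\approx0.5109.
$$

At $v=v_\varepsilon$, set $W=G+\tau/s$, $Y=G-\varepsilon/\rho$ and $m=\mathbb EW\ge k$. The equation $M=0$ says that $\mathbb E[WY]=0$, so $\mathbb EY=-\nu/m$. With $J=\mathbb EW^2=m^2+\nu$, it follows that
$$
\varepsilon/\rho=k+\nu/m,\qquad W-Y=J/m.
$$
Expanding around $G-k$ gives
$$
\begin{aligned}
B_2:=\mathbb E[WY^2]&=m\nu+\mu_3-\nu^2/m\ge m\nu,\\
B_3:=\mathbb E[WY^3]&=\mu_4-3\nu^2+m\mu_3-\frac{3\nu\mu_3}{m}+\frac{2\nu^3}{m^2}\ge\mu_4-3\nu^2+k\mu_3-\frac{9\mu_3^2}{8\nu}>0.
\end{aligned}
$$
The first line uses $\nu^2/k<0.17$. The second minimizes a quadratic in $1/m$, and its last expression exceeds $0.11+0.17-0.15$. Consequently
$$
K:=\mathbb E[W^2Y^2]=B_3+\frac JmB_2\ge\nu J,\qquad \frac\varepsilon\rho B_2\ge(km+\nu)\nu\ge\nu.
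$$

Differentiate (9) using $s'=\rho$, $\rho'=s^{-3}$ and $\tau'=-\varepsilon$. Since $\mathbb E[W^2Y]=B_2$, we obtain
$$
V+vV'=(1-2\rho^2)J+(v^2+2\rho^2)K+2v^2\rho^2B_3+2\rho^2\frac\varepsilon\rho B_2\ \ge\ (1-\rho^2)J+2\nu\rho^2,
$$
where we used $v^2\ge\rho^2$ and $3\nu>1$. Likewise,
$$
H=(1-\rho^2)\mathbb E[WG]+\rho^2\,\mathbb EY^2.
$$
Cauchy–Schwarz gives $(\mathbb E[WG])^2\le J$, and $\mathbb EY^2=\nu+\nu^2/m^2<0.58$. By convexity of the square, $H^2\le(1-\rho^2)J+0.34\rho^2$. As $2\nu>0.34$, inequality (8) follows.

**Part (c).** Here $m_2=41$. Let $y_-=\max(-y,0)$. The Mills ratio bound gives $\mathbb E[y_-\mid x]\le\varphi(x)/(1+x^2)$, and
$$
\mathbb E\varphi(x)=e^{-5}\sum_{j\ge0}\frac{5^j\varphi(j+1)}{j!}<0.004.
$$
So $\mathbb Ey_-<0.002$ and $\mathbb E[x^2y_-]<0.004$. In particular, $\varepsilon_*=41/(6+2\mathbb Ey_-)\in(6.82,6.84)$.

By continuity, it suffices to check (8) at $\varepsilon=\varepsilon_*$, $v=1$, $\tau=0$. There $H\le41+\varepsilon^2<88$, and
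$$
V+V'=\mathbb E[y^2D^2+2|y|D^3],\qquad D=x\operatorname{sign}y-\varepsilon.
$$
Put $D_0=x-\varepsilon$. The integrand is at least $y^2D_0^2+2yD_0^3-4y_-(\varepsilon^3+3\varepsilon x^2)$. Therefore
$$
V+V'\ge3\,\mathbb ED_0^4+4\varepsilon\,\mathbb ED_0^3+(\varepsilon^2+1)\,\mathbb ED_0^2-3.
$$
The central moments of $x$ of orders two to four are $5,5,80$. They give $\mathbb ED_0^2>5.67$, $\mathbb ED_0^3>-8.2$ and $\mathbb ED_0^4>80$. Thus $V+V'>280$, and $41\cdot280>88^2$. ∎

## Appendix C: Proof of Theorem 3

By scaling, assume $U\subset(0,1)$. We take $x\equiv1$ and realize $\theta U$ for a small $\theta>0$. Replacing $x$ by $\pm1/\theta$ and $w^*$ by $\theta w^*$ then finishes the proof. Write $w=w^*$.

**Step 1: the coefficient as a differential expression.** Consider noise with $\mathbb E\delta^2=1$ and $\mathbb E|\delta|=k$. Put $h=2f$ and
$$
h_j(v)=\int_0^1(1-t)^{j-1}h(tv)\,dt\quad(j=1,2,3),\qquad \mathbf h=(h,h_1,h_2,h_3).
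$$
Integrating $a''=h$ gives
$$
a'=vh_1,\qquad a=k+v^2h_2,\qquad b=2kv+v^3h_3.
$$
The maps $h\mapsto h_j$ preserve the range $[0,1]$ and are $1$-Lipschitz in the supremum norm.

Treat $\mathbf h\in[0,1]^4$ as a free variable, and restrict to $0\le v\le w\le w_0$ for a small constant $w_0$. Substituting $\varepsilon=vq$ turns $M=0$ into
$$
v(w-v)q^2+Bq=1,\qquad B=k+v^2h_2-v(w-v)h_1.
$$
The unique positive root is
$$
q=\frac{2}{B+\sqrt{B^2+4v(w-v)}}.
$$
For small $w_0$, it is smooth in $(v,w,\mathbf h)$ and close to $1/k$, so $1\le q\le2$. In particular,
$$
v_\varepsilon\le\varepsilon\le2v_\varepsilon\quad(\varepsilon<\varepsilon_*),\qquad \varepsilon_*\ge w. \tag{10}
$$

Now insert $\varepsilon=vq$ and $\tau=vq(w-v)$ into $H,H',V,V'$. By (2), the quantities $H,V,V'$ are smooth in $(v,w,\mathbf h)$, and
$$
H=1+\tau h+O(v^2),\quad V=1+2k\tau+O(v^2),\quad V'=O(v),\quad H'=-3\varepsilon h+\tau h'.
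$$
We take $w_0$ small enough that $H,V>\frac12$. Formula (3) becomes
$$
c=\Big[\frac{V+vV'}{H^2}+\frac{3\varepsilon vhV}{H^3}-1\Big]-\frac{\tau V}{H^3}\,vh'.
$$
The bracket differs from $2(k-h)\tau V/H^3$ by a smooth function vanishing to second order at $v=0$. Hence
$$
c=v^2G(v,\mathbf h)-P(v,\mathbf h)\,\frac{d}{dv}\big[v^2(h-k)\big],\qquad P=\frac{q(w-v)V}{H^3}. \tag{11}
$$
Both $G$ and $P$ are smooth, jointly with $w$, and $P>0$ for $v<w$.

**Step 2: a Gaussian starting point.** Let $h^\circ=2\varphi$, and let $c^\circ$ be its coefficient. Since $h^\circ-k=O(v^2)$, equation (11) shows that $c^\circ/v^2$ is continuous on $0\le v\le w\le w_0$. By Theorem 2(a), its value at $v=0$ is $k^{-2}[(1-k^2)w^2-1]$. We can therefore fix $w>0$ so small that
$$
c^\circ\le-v^2\qquad(0\le v\le w). \tag{12}
$$
By the implicit function theorem and (10), $c^\circ$ is also a smooth function of $\varepsilon\in[0,w]$. It vanishes to second order at zero.

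**Step 3: the desired coefficient.** Every open subset of $\mathbb R$ is the positivity set of a smooth nonnegative function. So there is a smooth $\beta$ that is positive on $U$, negative on $(0,\infty)\setminus\overline U$, and zero elsewhere. All derivatives of $\beta$ vanish at zero.

Fix a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $\varepsilon\in[0,w]$, put
$$
\gamma_\theta(\varepsilon)=\chi(\varepsilon/\theta)\,\theta^2\beta(\varepsilon/\theta)+\big(1-\chi(\varepsilon/\theta)\big)c^\circ(\varepsilon).
$$
This function is positive on $\theta U$, negative at positive points outside $\theta\overline U$, and equal to $c^\circ$ for $\varepsilon\ge2\theta$. There is a constant $L$, independent of $\theta$, such that both $\gamma=\gamma_\theta$ and $\gamma=c^\circ$ satisfy
$$
|\gamma(\varepsilon)|\le L\varepsilon^2,\qquad|\gamma'(\varepsilon)|\le L\varepsilon. \tag{13}
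$$

**Step 4: solving for the density.** For these functions $\gamma$ and $0<v\le w/2$, define
$$
F_\gamma(v,\mathbf h)=\frac{G(v,\mathbf h)-\gamma(vq)/v^2}{P(v,\mathbf h)},\qquad (\mathcal T_\gamma h)(v)=k+\frac1{v^2}\int_0^vu^2F_\gamma(u,\mathbf h(u))\,du,
$$
with $(\mathcal T_\gamma h)(0)=k$. By (11), the identity $c=\gamma(\varepsilon)$ holds on an interval $0<v\le v_1$ exactly when $h=\mathcal T_\gamma h$ there.

By (13), $F_\gamma$ is bounded and Lipschitz in $\mathbf h$, with a constant $C$ independent of $v$ and $\theta$. On $[0,v_1]$ we thus have
$$
\|\mathcal T_\gamma h-k\|_\infty\le\frac{Cv_1}3,\qquad \|\mathcal T_\gamma h-\mathcal T_\gamma\tilde h\|_\infty\le\frac{Cv_1}3\|h-\tilde h\|_\infty.
$$
Fix $v_1\le w/2$ with $Cv_1/3\le1/5$. Then $\mathcal T_\gamma$ is a contraction on the continuous functions $[0,v_1]\to[0,1]$.

The fixed point for $c^\circ$ is $h^\circ$. Let $h^\theta$ be the fixed point for $\gamma_\theta$. It is smooth on $(0,v_1]$, because $\mathcal T_\gamma$ gains one derivative there.

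The difference $F_{\gamma_\theta}-F_{c^\circ}$ is bounded by $2C$ and vanishes for $v\ge2\theta$. Hence
$$
\|\mathcal T_{\gamma_\theta}h^\circ-h^\circ\|_\infty\le\sup_{v>0}\frac{2C\min(v,2\theta)^3}{3v^2}=O(\theta).
$$
The contraction property gives $\|h^\theta-h^\circ\|_\infty=O(\theta)$. For small $\theta$, the equation $h'=F_\gamma-2(h-k)/v$ then gives $(h^\theta-h^\circ)'=O(\theta)$ on $[v_1/2,v_1]$.

**Step 5: completing the density.** Fix a smooth cutoff $\omega$ with values in $[0,1]$ that equals $1$ on $[0,v_1/2]$ and $0$ on $[3v_1/4,\infty)$. On $[0,\infty)$, set
$$
h=h^\circ+\omega(h^\theta-h^\circ)+p.
$$
Here $p$ is chosen so that $\int_0^\infty u^j(h-h^\circ)\,du=0$ for $j=0,1,2$. We take it to be a combination of three fixed smooth functions that are compactly supported in $(w,w+1)$ and dual to $1,u,u^2$. Its coefficients are $O(\theta)$.

The difference $h-h^\circ$ is $O(\theta)$ and has a fixed compact support. So for small $\theta$, the function $f(u)=h(|u|)/2$ is a density within a factor $1\pm\eta$ of $\varphi$. It satisfies $\mathbb E|\delta|=k$ and $\mathbb E\delta^2=1$, and the problem is regular. There are three cases.

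- If $\varepsilon<\varepsilon_*$ and $v_\varepsilon\le v_1/2$, then $c(\varepsilon)=\gamma_\theta(\varepsilon)$ by Step 4. By (10), this covers all $\varepsilon\le\theta$ once $\theta<v_1/2$.
- If $v_\varepsilon\in[v_1/2,w)$, then $c(\varepsilon)<0$ for small $\theta$. Indeed, $\mathbf h$ and $h'$ converge uniformly on $[v_1/2,w]$ to their Gaussian counterparts, so (11) and (12) apply.
- If $\varepsilon\ge\varepsilon_*$, then Theorem 1(b) applies.

By Theorem 1, every strength in $\theta U$ is shrinking and every strength outside $\theta\overline U$ is expanding. ∎

## Appendix D: Proof of Theorem 5

By scaling, assume $A\cup B\subset[\varepsilon_0,\frac12]$ with $\varepsilon_0>0$. Choose a smooth $\chi\ge0$ that vanishes near zero and on $A$, and is at least $2/\varepsilon_0$ on $B$. Define $Q\ge0$ on $[0,1]$ by
$$
Q(t)^2=2\int_0^tu\exp\Big(-\int_0^u\chi\Big)du.
$$
Then $Q(t)=t$ near zero, $Q$ is smooth, $Q'>0$, and $Q\le1$. The function
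$$
R(t):=\big((1-t^2)QQ'\big)'=\big[1-3t^2-t(1-t^2)\chi(t)\big]\exp\Big(-\int_0^t\chi\Big)
$$
is positive on $A$ and negative on $B$.

Let $z$ be symmetric, with $|z|$ having quantile function $Q$. Its density is bounded, and is smooth and positive on $(-Q(1),Q(1))$. Take
$$
x=(1,\varepsilon_0z/2),\qquad w^*=(w,2/\varepsilon_0),\qquad\delta\sim\mathcal N(0,\sigma^2).
$$

For $\varepsilon\ge\varepsilon_0$, the second feature is smaller than $\varepsilon$ in absolute value. Setting a nonzero second weight to zero therefore strictly decreases every term of (1). So the second robust weight is zero, and the first is the robust model of the regular problem with input $1$, weight $w$ and noise $z+\delta$.

Since $\Sigma$ is diagonal, $L_n^{\rm rob}$ equals the robust excess loss of that problem plus the constant $\mathbb Ez^2$. Let $a,M,V,\Gamma,\varepsilon_*$ refer to that problem. Its threshold $\varepsilon_*$ tends to $1$ as $w\to\infty$. For large $w$ and $\varepsilon\in[\varepsilon_0,\frac12]$, Theorem 1 and Lemma 8 give
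$$
n^2(L_n^{\rm rob}-L_{n+1}^{\rm rob})\to\Gamma(\varepsilon),\qquad n^2(g_n-g_{n+1})\to\Gamma(\varepsilon)-2\sigma^2. \tag{14}
$$

Let $w\to\infty$ with $\sigma$ fixed. By (2),
$$
\frac{M}{\varepsilon w}\to a'(v)-\varepsilon,\qquad\frac{V}{(\varepsilon w)^2}\to1+\varepsilon^2-2\varepsilon a'(v).
$$
The convergence includes all derivatives in $v$, and is uniform for bounded $v$ and $\varepsilon\in[\varepsilon_0,\frac12]$. This normalization does not change $\Gamma$. Thus $v_\varepsilon\to Q_\sigma(\varepsilon)$, where $Q_\sigma=(a')^{-1}$ is the quantile function of $|z+\delta|$. Using $Q_\sigma'=1/a''(Q_\sigma)$, we get, uniformly in $\varepsilon$,
$$
\Gamma(\varepsilon)\to\Big[\frac{1-\varepsilon^2}{a''}\Big(\frac v{a''}\Big)'-\frac{2\varepsilon v}{a''}\Big]_{v=Q_\sigma(\varepsilon)}=\frac d{d\varepsilon}\big[(1-\varepsilon^2)Q_\sigma Q_\sigma'\big]=:R_\sigma(\varepsilon).
$$

As $\sigma\to0$, the density of $z+\delta$ converges to that of $z$, with all derivatives, locally uniformly on $(-Q(1),Q(1))$. Hence $Q_\sigma\to Q$ in $C^2[\varepsilon_0,\frac12]$, and $R_\sigma\to R$ uniformly there.

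By compactness, we can choose $\sigma$ with $R_\sigma>2\sigma^2$ on $A$ and $R_\sigma<0$ on $B$. We then choose $w$ so large that $\Gamma$ satisfies the same inequalities. The theorem follows from (14). ∎

## Appendix E: Proof of Theorem 6

Let $Z$ take finitely many nonzero values, with $\mathbb EZ>0$. Take $x=1+\lambda Z$ for small $\lambda>0$, and write $S_n=Z_1+\dots+Z_n$.

**Reduction to a random walk.** Without noise, (1) at the model $1-v$ equals $\sum_i(x_i|v|+|1-v|)^2$. Its minimum lies in $[0,1]$, where it equals $\sum_i(1+\lambda vZ_i)^2$. The unique minimizer is $-S_n/(\lambda\sum_iZ_i^2)$ clipped to $[0,1]$. For fixed $n$ and small $\lambda$, this is the indicator of $S_n<0$.

As $\sigma\to0$, the convex objectives converge pointwise, so their minimizers converge to this one. The fourth moment bound in Appendix A gives convergence of second moments, and $L_n^{\rm std}\to0$. Therefore
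$$
\lim_{\lambda\to0}\lim_{\sigma\to0}g_n=\Pr[S_n<0]. \tag{15}
$$
Also, for fixed $\lambda$ and $v\in(0,1]$, we have $M(v)\to\lambda\mathbb EZ+\lambda^2v\,\mathbb EZ^2>0$ as $\sigma\to0$. Thus $\varepsilon<\varepsilon_*$ for small $\sigma$, and $\lim_ng_n=m_2v_\varepsilon^2\to0$. It remains to choose $Z$.

**Part (a).** We add atoms at successively rarer scales, as in Doeblin's universal laws (Feller, 1971, XVII.9). We may assume $\gamma_i\notin\{0,\frac12,1\}$. Start with $Z$ uniform on $\pm1$.

At stage $i$, mix the current law with an atom of mass $p$ at a location $t$. Whatever $t$ is, this changes each earlier probability $\Pr[S_{n_j}<0]$ by at most $n_jp$. Fix $p$ so that these changes are below $\eta/(4N)$.

Let $s>0$ be the standard deviation when $t$ makes the mean zero. Choose $t=t_n$ to make the mean $-s\Phi^{-1}(\gamma_i)/\sqrt n$. The central limit theorem for bounded triangular arrays gives $\Pr[S_n<0]\to\gamma_i$. Choose $n_i>n_{i-1}$ with error below $\eta/4$ and $t_{n_i}\ne0$, and fix that atom.

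After stage $N$, add one more sufficiently rare and sufficiently large atom to make $\mathbb EZ>0$. All errors are then below $\eta/2$, and (15) proves (a).

**Part (b).** Choose $u_1=1,u_2,\dots,u_N$ with the prescribed signs of differences, and so close to $1$ that $u_n/n$ is decreasing. Let $J\in\{1,\dots,N\}$ satisfy $\Pr[J\ge n]=u_n/n$. Set $Z=\frac12-J$ with probability $p$, and $Z=1$ otherwise.

A sample with no exceptional point has $S_n>0$. A sample with exactly one has $S_n<0$ precisely when $J\ge n$. Hence
$$
\Pr[S_n<0]=pu_n+O(p^2)\qquad(n\le N).
$$
For small $p$, these probabilities follow the prescribed pattern and $\mathbb EZ>0$. Equation (15) completes the proof. ∎
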